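# Learning Hereditary Elementary Formal Systems from Entailment without Termination

Claude

*Autonomous unpublished manuscript*

**Abstract**

A hereditary elementary formal system (HEFS) is a logic program over strings in which every argument in the body of a clause is a substring of an argument of its head. Sakamoto, Hirata and Arimura proved that *terminating* HEFSs of arity $r$, with at most $k$ variable occurrences per head, are polynomial-time learnable with equivalence, entailment membership and *dependency* queries. They asked whether dependency queries can be avoided. We remove both the dependency queries and the termination assumption, and we lower the bounds on both remaining types of queries. We then remove the bound $k$ as well, provided that each variable occurs boundedly often in a head and the arguments of each body atom occupy disjoint places in the head. Neither proviso can be dropped. We also raise the lower bound on the number of queries from $\Omega(mn^{r/2})$ to $\Omega(mn^{2r})$, for $m$ clauses and counterexamples of size $n$. Finally, we show that with predicate membership queries in place of entailment membership queries, the problem is at least as hard as learning DNF formulas.

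## 1 Introduction

Elementary formal systems (EFSs) go back to Smullyan [17]. Arikawa, Shinohara and Yamamoto [6] treated them as logic programs over strings and made them a general setting for language learning. Miyano, Shinohara and Shinohara [13] singled out the hereditary EFSs, which define exactly the languages in PTIME [9]. They arranged these systems in classes HEFS$(m,k,t,r)$, where the parameters bound the number of clauses, the variable occurrences in a head, the atoms in a body, and the arity. A star stands for an unbounded parameter.

Extending work of Sakakibara [15], Sakamoto, Hirata and Arimura [16] learned HEFS$(*,k,t,r)$ with equivalence and predicate membership queries, in time exponential in $t$. Their main result for unbounded bodies [16, Theorem 42] uses entailment membership queries and two further assumptions. The target must lie in the terminating subclass THEFS$(*,k,*,r)$, and an oracle must reveal whether one atom depends on another in the target. They left open whether this class is learnable without that oracle, from either predicate or entailment membership queries.

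Similar assumptions were made for ordinary Horn programs by Arimura [7] and by Reddy and Tadepalli [14]. Acyclicity is unnecessary for propositional Horn formulas [2,8], for function-free Horn expressions [10], and for the closed Horn expressions of Arias and Khardon [5]. The last two results have bounds exponential in the number of variables per clause. They do not cover HEFSs, where concatenation is associative and one head can match one atom in many ways.

Our first result is that the whole class HEFS$(*,k,*,r)$ is polynomial-time learnable from entailment, without dependency queries. The algorithm keeps ordered lists of examples and refines them by intersection. This device is due to Angluin, Frazier and Pitt [2], and we use it with closures, as in [4,8]. Minimizing first-order examples before merging them is an idea from [5,10]. The new ingredient is a *lifting* step. When two examples violate the same target clause but cannot be merged, their intersection is used to produce an example with more independent arguments. This keeps the total length of the lists linear in the number of target clauses.

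Our second result allows any number of variables. It concerns the class NEFS$(d,r)$ of HEFSs in which each variable occurs at most $d$ times in a head and the arguments of each body atom occupy disjoint places in the head. Already NEFS$(1,1)$ contains all finite unions of regular patterns and all $\varepsilon$-free context-free grammars. Matsumoto and Shinohara [12] used the same bound on occurrences to learn a single pattern from a positive example and membership queries. Entailment is NP-hard for NEFS$(1,1)$, so our algorithm has to work without evaluating its own hypothesis.

We complement these algorithms with a sharper lower bound and two hardness results. Theorems 11 and 17 answer the two halves of the question of [16], the second relative to the hardness of DNF. Fig. 1 gives an overview.

**Fig. 1.** Summary. Here $p$ is the number of predicate symbols, $m$ the number of target clauses, and $n$ the counterexample size. Constants depend on $k,d,r$. The queries are defined in Section 2.3.

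| Class | Queries | Result |
|---|---|---|
| THEFS$(*,k,*,r)$ | EntEQ, EntMQ, DQ | polynomial: $O(pmn^{2r+1})$ EntEQs, $O(p^2m^2n^{4k+4r+1})$ EntMQs [16] |
| HEFS$(*,k,*,r)$ | EntEQ, EntMQ | polynomial: $O(pmn^{2r})$ EntEQs, $O(p^2m^2n^{2k+4r-1})$ EntMQs (Th. 11) |
| NEFS$(d,r)$ | EntEQ, EntMQ | polynomial: $O(pmn^{2r})$ EntEQs (Th. 14) |
| unary HEFSs; read-1 binary HEFSs | EntEQ, EntMQ | not polynomial with HEFS hypotheses (Th. 16) |
| THEFS$(*,1,*,1)$ | EQ, PMQ | at least as hard as DNF (Th. 17) |

## 2 Preliminaries

### 2.1 Elementary formal systems and their subclasses

A *signature* consists of a finite alphabet $\Sigma$ and a set of $p$ predicate symbols of arity at most $r$, where $r\ge1$. Let $X$ be an infinite set of variables. A *pattern* is a nonempty string over $\Sigma\cup X$. An *atom* $A=q(\pi_1,\dots,\pi_s)$ has a tuple $\mathrm{args}(A)=(\pi_1,\dots,\pi_s)$ of patterns as its arguments. A *clause* $C$ has an atom $hd(C)$ as its head and a finite set $bd(C)$ of atoms as its body. An *EFS* is a finite set of clauses. A *substitution* replaces variables by patterns, so it never shortens a string.

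Let $w=(w_1,\dots,w_s)$ be a tuple of patterns. We write $\|w\|$ for its total length, $var(w)$ for its set of variables, and $o(w)$ for its number of variable occurrences. We use two sets of atoms.

- $At(w)$ consists of the atoms whose arguments are substrings of components of $w$.
- $Part(w)$ consists of the atoms whose arguments have pairwise disjoint occurrences in the components of $w$.

Notation for tuples is applied to an atom through its arguments. For $U\in\{At,Part\}$, we have $U(w)\theta\subseteq U(w\theta)$, and $F\in U(w)$ implies $U(F)\subseteq U(w)$. If $w$ has at most $r$ components, each of length at most $n$, then
$$\#Part(w)\le\#At(w)\le N:=p(rn^2)^r .$$

**Definition 1** A clause $C$ is *hereditary* if $bd(C)\subseteq At(hd(C))$, and *non-overlapping* if $bd(C)\subseteq Part(hd(C))$. It is *read-$d$* if no variable occurs more than $d$ times in $hd(C)$. An EFS has one of these properties if all its clauses do. Among the EFSs of arity at most $r$:

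1. HEFS$(m,k,t,r)$ consists of those with at most $m$ clauses, each hereditary and satisfying $o(hd(C))\le k$ and $\#bd(C)\le t$.
2. THEFS$(m,k,t,r)$ consists of its *terminating* members. These admit no infinite sequence of ground atoms in which each is the head of a ground clause instance whose body contains the next.
3. NEFS$(d,r)$ consists of the non-overlapping read-$d$ EFSs.

Different body atoms of a non-overlapping clause may overlap freely. In particular, every hereditary clause of arity one is non-overlapping.

A substitution $\theta$ is a *renaming on* $w$ if it maps $var(w)$ injectively into $X$. Then $w\theta$ is a *variant* of $w$. The *canonical* variant names its variables $x_1,x_2,\dots$ in order of first occurrence. The *weight* of an $s$-tuple $w$ is
$$wt(w)=3\|w\|-\#var(w)-s .$$
It lies between $0$ and $3\|w\|$.

**Lemma 2**

(a) $wt(w)\le wt(w\theta)$, with equality iff $\theta$ is a renaming on $w$.

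(b) If $F\in Part(w)$, then $wt(F)\le wt(w)$, with equality only if $\mathrm{args}(F)$ is a permutation of $w$.

**PROOF.** (a) Put $\delta=\sum_{x\in var(w)}(|x\theta|-1)$. The length grows by at least $\delta$ and the number of variables by at most $\delta$. So the weight grows by at least $2\delta$. If $\delta=0$, it grows by $\#var(w)-\#var(w\theta)$, which vanishes exactly for renamings.

(b) Fix disjoint occurrences of the arguments of $F$ in $w$, and let $\delta$ positions be left uncovered. At most $\delta$ variables and at most $\delta$ components are missed entirely. Hence $wt(w)-wt(F)\ge\delta$. If $\delta=0$, the difference is the arity of $F$ minus $s$, which vanishes only if no component is cut. □

### 2.2 The entailment semantics

We write $H\models C$ for first-order entailment, with concatenation read as an associative operation. For a set $I$ of atoms, let $cl_H(I)$ be the least superset of $I$ that contains $hd(C)\theta$ whenever $C\in H$ and it includes $bd(C)\theta$. Variables in $I$ thus behave like additional letters. The following facts are standard; compare [6,13,16].

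**Lemma 3**

(a) $H\models A\leftarrow I$ iff $A\in cl_H(I)$.

(b) $cl_H(I)\theta\subseteq cl_H(I\theta)$.

(c) (Locality) Let $H$ be hereditary and $U=At(w)$, or let $H$ be non-overlapping and $U=Part(w)$. Then $cl_H(I)\cap U$ is the closure of $I\cap U$ under those instances of clauses of $H$ whose heads lie in $U$.

**PROOF.** (a) Derivations are sound. Conversely, the free semigroup $(\Sigma\cup X)^+$, with exactly the atoms of $cl_H(I)$ true, is a model of $H$. It satisfies $I$ under the identity assignment.

(b) Apply $\theta$ to a derivation.

(c) An instance with head in $U$ has its body in $U$. So the derivation tree of an atom of $U$ stays inside $U$. □

### 2.3 Learning models

The signature is known to the learner. The target is denoted by $H_*$, and $m=\#H_*$.

**Definition 4 ([1,8,16])** An *entailment membership query* (EntMQ) presents a clause $C$ and is told whether $H_*\models C$. A *predicate membership query* (PMQ) is the special case in which $C$ is a ground fact. An *entailment equivalence query* (EntEQ) presents an EFS $H$. It receives a clause entailed by exactly one of $H$ and $H_*$, or "yes" if there is none. An *equivalence query* (EQ) compares only the ground facts $q_0(u)$ of a distinguished predicate $q_0$.

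The *dependency query* (DQ) of [16] asks whether one atom is reachable from another by passing from heads to bodies of target instances. We never use it.

A learner runs in *polynomial time* if, at every moment, the time spent is polynomial in $p$, the size of $H_*$, and the size of the largest counterexample so far. It must halt with a hypothesis equivalent to $H_*$. In our upper bounds, $n\ge1$ need only bound $\|hd(E)\|$ for the counterexamples $E$ received so far. Constants in the $O$-notation may depend on $k,d,r$.

## 3 Learning HEFSs

We first describe the data structure shared by our two algorithms. We then treat HEFS$(*,k,*,r)$ and NEFS$(d,r)$, and close with a lower bound.

### 3.1 States and lists

Let $U$ mean $At$ in Section 3.2 and $Part$ in Section 3.3.

**Definition 5** A *state* is a pair $(w,J)$ with $J\subseteq U(w)$. Its closure is $J^*=cl_{H_*}(J)\cap U(w)$. A *violation* of the state is a pair $(C,\theta)$ with $C\in H_*$, $bd(C)\theta\subseteq J$ and $hd(C)\theta\in U(w)\setminus J$.

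The set $J^*$ can be computed with $\#U(w)$ EntMQs. By locality, $J^*\ne J$ iff there is a violation. For states with the same tuple, every violation of $I\cap J$ is a violation of $I$ or of $J$. Likewise,
$$(I\cap J)^*\setminus(I\cap J)\subseteq(I^*\setminus I)\cup(J^*\setminus J).\tag{1}$$

For each canonical tuple $w$, the learner keeps a list $L_w=(I_1,\dots,I_\ell)$ of subsets of $U(w)$. All lists are initially empty. The hypothesis is
$$H=\{F\leftarrow I\mid I\text{ is an entry of some }L_w,\ F\in I^*\setminus I\}.\tag{2}$$
Since $H_*\models H$, every counterexample is entailed by $H_*$ and not by $H$.

To *store* $(w,J)$ at place $j\le\ell$ is to replace $I_j$ by $I_j\cap J$. To store it at place $\ell+1$ is to append $J$.

The analysis of each algorithm assigns to a violation $(C,\theta)$ a *trace*. This is a subset of $bd(C)\theta$ that depends only on $w$, $C$ and $\theta$. Storing $(w,J)$ at place $j$ is *legal* if:

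- (L1) the resulting entry $I$ satisfies $I^*\not\subseteq J$;
- (L2) for every $i<j$, no violation of $(w,J)$ has its trace contained in $I_i$.

The next lemma adapts the counting argument of [2].

**Lemma 6** Suppose that all storing operations are legal. Then the total number of entries is at most the number of pairs $(w,T)$ such that $T$ is the trace of a violation of some stored state $(w,J)$.

**PROOF.** Each list has the following invariant: for $i<j$, no violation of $I_j$ has its trace contained in $I_i$. Shrinking $I_i$ preserves this. Appending $J$ preserves it by (L2). So does replacing $I_j$ by $I_j\cap J$, since a violation of the intersection is a violation of $I_j$ or of $J$.

By (L1), every entry has a violation. As the entry is an intersection of stored sets, this is also a violation of a stored state. Choose one violation for each entry. Its trace is contained in that entry, so by the invariant the traces chosen within one list are distinct. □

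### 3.2 The learnability of HEFS$(*,k,*,r)$

Throughout this subsection, $H_*\in$ HEFS$(*,k,*,r)$ with $k\ge1$, and $H$ is an HEFS entailed by $H_*$.

#### 3.2.1 The Tighten and Raise procedures

A *frame* is a tuple $w$ of at most $r$ patterns such that $w_i$ is not a substring of $w_j$ for $i\ne j$. For an atom $A$, let $frame(A)$ list its distinct arguments that are maximal in the substring order. Then $At(frame(A))=At(A)$.

Let $Top(w)$ be the set of atoms in $At(w)$ that have every component of $w$ among their arguments. If the components have length at most $n$, then $\#Top(w)=O(pn^{2r-2})$.

A state $(w,J)$ is *tight* if $w$ is a frame and $\emptyset\ne J^*\setminus J\subseteq Top(w)$. It is *$H$-closed* if $cl_H(J)\cap At(w)=J$. Both properties are invariant under renaming.

Given a state with $J^*\ne J$, the procedure $Tighten(w,J)$ picks an atom $F\in J^*\setminus J$ whose arguments have, taken together, the fewest distinct substrings. It returns $(frame(F),\,J\cap At(F))$.

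**Lemma 7** The state returned by $Tighten(w,J)$ is tight. It is $H$-closed if $(w,J)$ is.

**PROOF.** Put $J'=J\cap At(F)$. By locality, $J'^*\setminus J'=(J^*\setminus J)\cap At(F)$, and this set contains $F$. By the choice of $F$, the arguments of any member $G$ have the same set of substrings as those of $F$. So every maximal argument of $F$ is an argument of $G$. The second assertion is immediate. □

**Definition 8** Let $(w,J)$ be tight. A *lift* is a pair $(P,\beta)$ of an atom and a substitution on its variables such that $o(P)\le k$ and $P\beta\in Top(w)\setminus J$. A *section* of the lift is a tuple $\tau$ of arguments of $P$ such that $\tau\beta=w$ and $\beta$ is a renaming on $\tau$. For $K\subseteq J$, put
$$B_K(P,\beta)=\{G\in At(P)\mid G\beta\in J,\text{ and }G\beta\in K\text{ if }G\in At(\tau)\text{ for some section }\tau\}.$$
The lift *succeeds with* $K$ if $H_*\models P\leftarrow B_K(P,\beta)$.

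A section is a copy of $w$ inside $P$. The set $B_K$ pulls $J$ back to $P$, but keeps only $K$ on these copies.

Success is tested by one EntMQ. Up to renaming $P$, a lift is specified by $P\beta$, at most $k$ disjoint intervals in its arguments, and a grouping of these intervals into variables. So there are $O(pn^{2k+2r-2})$ lifts, and they can be enumerated in polynomial time. Every violation $(C,\theta)$ of a tight state gives the lift $(hd(C),\theta)$.

For a lift that succeeds with $K$, the procedure $Raise(P,\beta,K)$ computes the closure $B^*$ of $B=B_K(P,\beta)$ in $At(P)$. It sets $M=\{G\in B^*\mid G\beta\in J\}$ and returns $Tighten(frame(P),M)$.

**Lemma 9** Let $(w,J)$ be tight and $H$-closed, and let $(P,\beta)$ succeed with $K$. Assume that the lift has no section or that $K^*=K$. Then $Raise(P,\beta,K)$ returns a tight $H$-closed state $(v,J')$. Either $v$ has more components than $w$, or it has equally many and $wt(v)<wt(w)$. No component of $v$ is longer than the longest component of $w$.

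**PROOF.** Since $B\subseteq M\subseteq B^*$, we have $M^*=B^*$ and $P\in M^*\setminus M$. So Tighten is applicable.

Let $G\in cl_H(M)\cap At(P)$. Then $G\in B^*$, because $H_*\models H$. Also $G\beta\in cl_H(J)\cap At(w)=J$, by Lemma 3(b). Thus $M$ is $H$-closed, and Lemma 7 shows that $(v,J')$ is tight and $H$-closed. The length bound holds because $\beta$ maps each component of $v$ to a substring of a component of $w$.

Let $F\in B^*\setminus M$ be the atom picked by Tighten, so that $v=frame(F)$. Then $F\beta\in J^*\setminus J\subseteq Top(w)$. Hence $F$ has distinct arguments $\tau_1,\dots,\tau_s$ with $\tau_i\beta=w_i$.

No argument of $F$ or of $P$ contains $\tau_i$ as a proper substring. Otherwise, applying $\beta$ would make $w_i$ a proper substring of a component of the frame $w$. Therefore each $\tau_i$ is both a component of $v$ and an argument of $P$. In particular, $v$ has at least $s$ components.

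Suppose that it has exactly $s$. Then $v$ is a permutation of $\tau=(\tau_1,\dots,\tau_s)$, and $F\in At(\tau)$. Assume that $\beta$ is a renaming on $\tau$. Then $\tau$ is a section, so $K^*=K$ and $(B\cap At(\tau))\beta\subseteq K$. Locality gives $F\in cl_{H_*}(B\cap At(\tau))$. Hence $F\beta\in K^*=K\subseteq J$, a contradiction. By Lemma 2(a), $wt(v)<wt(w)$. □

#### 3.2.2 The correctness and the time complexity

**Fig. 2.** The learning algorithm for HEFS$(*,k,*,r)$. The hypothesis $H$ is given by (2).

```
Procedure LEARN_BY_LIFT
 1  make all lists empty;
 2  while EntEQ(H) returns a counterexample E do
 3     w := frame(hd(E));  (w,J) := Tighten(w, cl_H(bd(E)) ∩ At(w));
 4     rename (w,J) so that w is canonical;  let L_w = (I_1,...,I_ℓ);
 5     if some lift (P,β) without a section succeeds with J
          then { (w,J) := Raise(P,β,J);  goto 4 };
 6     for j := 1 to ℓ do
 7        K := (I_j ∩ J)*;
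 8        if K ⊈ J then { store (w,J) at place j;  goto 2 };
 9        if some lift (P,β) succeeds with K
             then { (w,J) := Raise(P,β,K);  goto 4 };
10     store (w,J) at place ℓ+1;
11  return H;
```

At line 3, the set given to Tighten is $H$-closed and omits $hd(E)$. By locality, its closure under $H_*$ contains $hd(E)$. Lemmas 7 and 9 therefore show that the state at line 4 is always tight and $H$-closed, with components of length at most $n$.

Define the *trace* of a violation $(C,\theta)$ as
$$\{G\theta\mid G\in bd(C)\cap At(\tau)\text{ for some section }\tau\text{ of }(hd(C),\theta)\}.$$

**Lemma 10** Every storing operation of LEARN_BY_LIFT is legal, and every violation of a stored state has a section. The lists together have at most $(r+1)^{2r}m$ entries.

**PROOF.** Let $(w,J)$ be stored at place $j$. Condition (L1) follows from the test at line 8 or, at line 10, from tightness.

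Let $(C,\theta)$ be a violation of $(w,J)$. If its lift had no section, we would have $bd(C)\subseteq B_J(hd(C),\theta)$, and the test at line 5 would have succeeded. So it has a section.

Suppose that its trace is contained in $I_i$ for some $i<j$. Then the trace is contained in $K=(I_i\cap J)^*$. Line 8 was passed at place $i$, so $K\subseteq J$. By the definition of the trace, $bd(C)\subseteq B_K(hd(C),\theta)$. The test at line 9 would then have succeeded at place $i$. This proves (L2).

It remains to count the pairs $(w,T)$ in Lemma 6. Write $hd(C)=q(\pi_1,\dots,\pi_a)$. For a violation, record:

- the clause $C$;
- the argument positions of one section;
- the map $\sigma$ with $\sigma(h)=i$ if $\pi_h\theta=w_i$, and $\sigma(h)=0$ if there is no such $i$.

There are at most $m(r+1)^r(r+1)^r$ records. A record determines $w$, which is the canonical variant of the recorded section. By Lemma 2(a), the sections are exactly the tuples $(\pi_{h_1},\dots,\pi_{h_s})$ that are variants of $w$ and satisfy $\sigma(h_i)=i$ for all $i$. On the variables of a section, $\theta$ is the unique renaming that takes it to $w$. So the record also determines the trace. □

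**Theorem 11** For all fixed $k,r\ge1$, the class HEFS$(*,k,*,r)$ is exactly learnable in polynomial time with $O(pmn^{2r})$ EntEQs and $O(p^2m^2n^{2k+4r-1})$ EntMQs, using hypotheses in HEFS$(*,rk,*,r)$. With $O(p^3mn^{2k+6r-4})$ further EntMQs, all hypotheses can be kept in HEFS$(*,k,*,r)$ itself.

**PROOF.** *Hypotheses.* By (1) and (L1), every entry $I$ of $L_w$ is tight. So a clause $F\leftarrow I$ in (2) has $F\in Top(w)$, and it is hereditary. By Lemma 10, $w$ is a variant of a tuple of distinct arguments of a target head. Hence the clause has at most $k$ distinct variables, and $o(F)\le rk$.

At line 3, a relevant instance of such a clause maps each variable to one of at most $rn^2$ substrings. The closure at that line is therefore computable in polynomial time by forward chaining.

*Equivalence queries.* Suppose that an entry $I$ is contained in the current set $J$. Since $J$ is $H$-closed, (2) gives $(I\cap J)^*=I^*\subseteq J$. Thus storing at line 8 always shrinks an entry strictly. There are $O(m)$ entries by Lemma 10. Each is created once and shrinks at most $N$ times. So there are $O(mN)=O(pmn^{2r})$ storing operations.

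By Lemma 9, line 4 is executed at most $(r+1)(3rn+1)=O(n)$ times per counterexample. Hence every counterexample leads to a storing operation. The algorithm receives "yes" after $O(pmn^{2r})$ EntEQs.

*Membership queries.* One pass from line 4 computes $O(m)$ closures and enumerates the lifts $O(m)$ times. Since $k\ge1$, it uses $O(pmn^{2k+2r-2})$ EntMQs. There are $O(pmn^{2r+1})$ passes in all, which gives the stated bound. Line 3 and the update of (2) need only $O(N)$ EntMQs per counterexample. All other work is polynomial, and these bounds hold at every stage of the run.

*Hypotheses in HEFS$(*,k,*,r)$.* The proof used only the following properties of $H$. It is hereditary, it has at most $k$ variables per clause, it is entailed by $H_*$, and it entails the clauses in (2).

Whenever an entry $I$ is created or changed, we may instead build its clauses as follows. Start from $I'=I$. While $I'\ne I^*$, the state $(w,I')$ is tight and has a violation. So some lift $(P,\beta)$ of this state succeeds with $I'$. Find one, put $P\leftarrow B_{I'}(P,\beta)$ into $H$, and add $P\beta$ to $I'$. By Lemma 3(b), the added atom lies in $I^*$.

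The resulting clauses have all the required properties and satisfy $o(P)\le k$. One update takes at most $\#Top(w)$ enumerations of the lifts, that is, $O(p^2n^{2k+4r-4})$ EntMQs. There are $O(pmn^{2r})$ updates. □

A counterexample $u$ to an EQ can be handled as the clause $q_0(u)\leftarrow$. This gives the following.

**Corollary 12** For fixed $k$ and $r$, the languages of HEFS$(*,k,*,r)$ are exactly learnable in polynomial time with EQs and EntMQs.

### 3.3 The learnability of HEFSs with unboundedly many variables

Now let $H_*\in$ NEFS$(d,r)$ and $U=Part$. Two parts of the previous algorithm are no longer available.

First, there are exponentially many lifts. We will introduce one variable at a time instead.

Second, computing $cl_H$ is NP-hard even for $d=r=1$. Indeed, a graph on $\{1,\dots,v\}$ has a $c$-clique iff
$$q(x_0\cdots x_c)\leftarrow\{t(x_i\cdots x_{j-1})\mid 1\le i<j\le c\}$$
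entails $q(y_0\cdots y_v)\leftarrow\{t(y_a\cdots y_{b-1})\mid a<b\text{ adjacent}\}$. We will apply a clause of $H$ only when the queries have already exhibited a matching substitution.

A *step* from a state $(w,J)$ is a pair $(P,\beta)$ with $wt(P)<wt(w)$ that arises as follows. Take an atom $F\in Part(w)\setminus J$ and at most $d$ disjoint occurrences, possibly none, of one pattern $u$ in its arguments. Replace them by a fresh variable $z$ to obtain $P$, and let $\beta$ map $z$ to $u$ and fix all other variables.

Put $J_\beta=\{G\in Part(P)\mid G\beta\in J\}$. The step *succeeds* if $H_*\models P\leftarrow J_\beta$. If $\|w\|\le n$, there are $O(Nn^{d+1})$ steps.

**Lemma 13** Suppose that no step from $(w,J)$ succeeds. Then the arguments of every $F\in J^*\setminus J$ form a permutation of $w$. Moreover, for every violation $(C,\theta)$, the substitution $\theta$ is a renaming on $hd(C)$.

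**PROOF.** Let $F\in J^*\setminus J$. By locality, $H_*\models F\leftarrow J\cap Part(F)$. If $wt(F)<wt(w)$, then replacing no occurrence in $F$ would be a successful step. The first assertion now follows from Lemma 2(b).

Let $F=hd(C)\theta$, and suppose that $\theta$ is not a renaming on $hd(C)$. Choose a variable $x$ of $hd(C)$ such that $x\theta$ is not a variable, or $x\theta=y\theta$ for another variable $y$ of $hd(C)$. Let $\theta'$ agree with $\theta$, except that it maps $x$ to a fresh variable $z$. Put $P=hd(C)\theta'$, and let $\beta$ map $z$ to $x\theta$.

Since $C$ is read-$d$, the atom $P$ arises from $F$ by replacing at most $d$ occurrences of $x\theta$. The substitution $\beta$ is not a renaming on $P$, so $wt(P)<wt(F)\le wt(w)$. Finally, $bd(C)\theta'\subseteq J_\beta$, because $C$ is non-overlapping. Thus $(P,\beta)$ is a successful step, a contradiction. □

**Fig. 3.** The learning algorithm for NEFS$(d,r)$. The hypothesis $H$ is given by (2), and $\beta\varphi$ means $\beta$ followed by $\varphi$.

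```
Procedure LEARN_BY_DESCENT
 1  make all lists empty;
 2  while EntEQ(H) returns a counterexample E do
 3     w_0 := args(hd(E));  J_0 := bd(E) ∩ Part(w_0);
 4     repeat
 5        (w,J,φ) := (w_0, J_0, identity);
 6        while some step (P,β) from (w,J) succeeds do
             (w,J,φ) := (args(P), J_β, βφ);
 7        rename (w,J) so that w is canonical, and adjust φ;
 8        store (w,J) at the first place j with (I_j ∩ J)* ⊈ J,
             or at the end of L_w if there is no such place;
 9        let I be the resulting entry;  pick F ∈ I* − J;
             J_0 := J_0 ∪ {Fφ};
10     until line 8 has changed the list;
11  return H;
```

**Theorem 14** For all fixed $d,r\ge1$, the class NEFS$(d,r)$ is exactly learnable in polynomial time with $O(pmn^{2r})$ EntEQs and $O(p^3mn^{6r}(m+n^{d+2}))$ EntMQs. All hypotheses belong to NEFS$(d,r)$.

**PROOF.** Fix a counterexample $E$. We claim that whenever line 5 is reached,
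$$bd(E)\cap Part(w_0)\subseteq J_0\subseteq cl_H(bd(E))\cap Part(w_0).\tag{3}$$
This holds initially, and it implies $hd(E)\in J_0^*\setminus J_0$. Lines 6 and 7 then maintain
$$Part(w)\varphi\subseteq Part(w_0),\qquad J=\{G\in Part(w)\mid G\varphi\in J_0\},\qquad J^*\ne J,$$
together with $\|w\|\le n$. The weight decreases at each step, so line 6 takes at most $3n$ steps. The choice at line 8 satisfies (L1), so the atom $F$ at line 9 exists.

Suppose that line 8 changes nothing. Then $F\leftarrow I$ already belongs to $H$. Since $I\varphi\subseteq J\varphi\subseteq J_0$, line 9 preserves (3). Since $F\notin J$, we have $F\varphi\notin J_0$, so $J_0$ grows. By (3), $J_0$ never contains $hd(E)$ at line 5. Hence a list changes within $N$ repetitions.

Let the trace of a violation $(C,\theta)$ be all of $bd(C)\theta$. If a violation of $(w,J)$ has its trace in $I_i$, then $hd(C)\theta\in(I_i\cap J)^*\setminus J$. So taking the first place at line 8 ensures (L2).

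By Lemma 13, for a violation of a stored state, the tuple $w$ and the instance $C\theta$ are determined by $C$ and an ordering of the arguments of $hd(C)$. Lemma 6 therefore bounds the number of entries by $r!\,m$. Every counterexample creates or shrinks an entry, so there are $O(mN)$ EntEQs.

One repetition costs $O(Nn^{d+2})$ EntMQs at line 6 and $O(mN)$ at lines 8 and 9. There are $O(mN^2)$ repetitions in all. This gives the stated bound, and all other work is polynomial.

Finally, consider a clause $F\leftarrow I$ of $H$ that comes from $L_w$. By (1) and Lemma 13, $\mathrm{args}(F)$ is a permutation of $w$, and $w$ is a variant of the permuted arguments of a target head. So the clause is non-overlapping and read-$d$. □

### 3.4 A lower bound result

Theorem 45 of [16] gives the lower bound $\Omega(mn^{r/2})$ for $k\ge4r$. We keep its plan, in which each body atom excludes one example, and let every argument carry two indices. The exponent then matches that of our EntEQ bounds. As in [16], the bound counts both types of queries together.

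**Theorem 15** Let $r\ge1$, $k\ge r+3$ and $8r+4\le m\le2^n$. Over a signature with two letters and three predicate symbols, any learner for THEFS$(m,k,*,r)$ can be forced to make $\Omega(mn^{2r})$ EntEQs and EntMQs in total. This holds even if all counterexamples are ground facts of size $O(n)$.

**PROOF.** Let $e,h$ be unary and $q$ be $r$-ary, and write $[n]=\{1,\dots,n\}$. For $a,c\in[n]^{2r}$, put
$$\langle a\rangle=100\,1^20^{a_1}1^30^{a_2}\cdots1^{2r+1}0^{a_{2r}}\,101,$$
$$Q_c(x)=q(0^{c_1}x0^{c_2},\dots,0^{c_{2r-1}}x0^{c_{2r}}).$$

Take the clauses $e(0)\leftarrow$ and $e(0z)\leftarrow e(z)$. For $j\in[r]$ and $\sigma\in\{0,1\}$, with $\bar\sigma=1-\sigma$, take two clauses $q(\dots,\pi,\dots)\leftarrow e(z)$. Their $j$-th arguments are, respectively,
$$\pi=z\,\sigma\,y\,0\,1^{2j}\,z\,\bar\sigma\,y'\qquad\text{and}\qquad\pi=y\,0\,1^{2j+1}\,z\,\bar\sigma\,y'\,\sigma\,z,$$
and their other arguments are distinct new variables. Each head has $r+3$ variable occurrences.

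The body forces $z\in0^+$. For $2\le i\le 2r+1$, the string $\langle a\rangle$ has exactly one maximal run $1^i$. So the first pattern matches the $j$-th argument of $Q_c(\langle a\rangle)$ iff $c_{2j-1}>a_{2j-1}$ when $\sigma=0$, and iff $c_{2j-1}<a_{2j-1}$ when $\sigma=1$. The second pattern compares $c_{2j}$ with $a_{2j}$ in the same way. Thus these $4r+2$ clauses entail $Q_c(\langle a\rangle)$ iff $c\ne a$.

Let $m'=m-4r-2\ge m/2$, and choose distinct strings $\gamma_1,\dots,\gamma_{m'}\in\{0,1\}^n$. For $T\subseteq[m']\times[n]^{2r}$, obtain $H_T$ by adding the clauses
$$h(\gamma_i0^nx0^n)\leftarrow\{Q_c(x)\mid(i,c)\notin T\}\qquad(i\in[m']).$$
Then $H_T\in$ THEFS$(m,k,*,r)$, and $H_T\models h(\gamma_i0^n\langle a\rangle0^n)$ iff $(i,a)\in T$. So $D=m'n^{2r}$ facts of size $O(n)$ are shattered.

We finish with an adversary argument in the manner of Maass and Turán [11]. The adversary answers each EntMQ as the majority of the remaining sets $T$ would. The binary entropy of $1/4$ is below $0.82$. So while more than $2^{0.82D}$ sets remain, subadditivity of entropy gives a pair $(i,a)$ that belongs to between a quarter and three quarters of them. Its fact is a counterexample to any given hypothesis for at least a quarter of the remaining sets. Each query can thus be answered so as to keep a quarter of the sets, and at least $0.09D$ queries are needed. □

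## 4 Hardness Results for Learning HEFSs

We show that both restrictions in Theorem 14 are needed. We then turn to predicate membership queries.

### 4.1 Repeated variables and overlapping arguments

**Theorem 16** Over two letters and two predicate symbols, neither of the following classes is polynomial-time learnable with EntEQs and EntMQs, even if every HEFS over the signature is allowed as a hypothesis:

(i) the HEFSs of arity one with two clauses, all of which are non-overlapping;

(ii) the read-1 HEFSs of arity at most two with three clauses.

**PROOF.** *The targets.* Let $b$ be even, $M=b^2$, and $u=1^{2M}(000\,1^{2M})^{2M}$. Call the $2M$ occurrences of $000$ in $u$ *slots*, and group them into pairs indexed by $(g,j)\in[b]^2$. Let $S$ be a set containing one slot from each pair. Obtain $\tau_S$ from $u$ by replacing the chosen slot of pair $(g,j)$ by $x_{gj}y_{gj}$.

In case (i), let $x_{gj}=x_g$ and $y_{gj}=y_g$ for all $j$, and write $Q(\pi)=q(\pi)$. In case (ii), let all these variables be distinct, and write $Q(\pi)=q(u,\pi)$. The target $H_S$ has the clauses
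$$Q(\tau_S)\leftarrow\{t(1^gx_{gj})\mid g,j\in[b]\},\qquad Q(z_0z_1\cdots z_{|u|})\leftarrow,$$
and, in case (ii), also $Q(z)\leftarrow Q(u)$. It belongs to the stated class and has size polynomial in $b$.

For a pattern $\pi$ with $|\pi|\le|u|$, define a set $D(\pi)$ of slots as follows. The *window* of a slot is its interval of positions in $u$, extended by $M$ on each side. The slot belongs to $D(\pi)$ if $\pi$ has fewer than three zeros at these positions. Note that $D(\pi)$ does not depend on $S$, and that $D(u)=\emptyset$.

(Claim) Let $\tau_S\theta=\pi$ with $|\pi|\le|u|$, and put $c_{gj}=(x_{gj}y_{gj})\theta$. Then $D(\pi)\subseteq S$, and at most $2\,\#D(\pi)$ of the $c_{gj}$ differ from $000$.

(*Proof of the claim*) The $M$ numbers $|c_{gj}|-3$ are at least $-1$ and have sum at most $0$. So every partial sum lies in $[-M,M]$, and no slot boundary moves by more than $M$. Each window of $\pi$ therefore consists of the image of its slot, padded with ones. Thus $D(\pi)$ is exactly the set of chosen slots with $|c_{gj}|\le3$ and $c_{gj}\ne000$. Since the sum is at most $0$, the images of length greater than three are no more numerous than those of length two. (*End of the proof of the claim*)

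*Public clauses.* Call a set $B$ of atoms *full* if, for every $g\in[b]$, it contains $t(1^g0)$ or $t(1^g00)$. Call a clause $A\leftarrow B$ *public* if one of the following holds:

- $A\in B$;
- $A=Q(\pi)$ with $|\pi|>|u|$;
- in case (i), $A=Q(u)$ and $B$ is full;
- in case (ii), $A=Q(\pi)$ for some $\pi$, and $B$ is full or contains $Q(u)$.

A full set yields $Q(u)$ by the first clause of $H_S$. So every $H_S$ entails all public clauses.

Say that a clause *exposes* $S$ if its head is $Q(\pi)$ with $|\pi|\le|u|$, $D(\pi)\subseteq S$ and $\#D(\pi)\ge b/2$. A clause exposes at most a fraction $2^{-b/2}$ of the sets $S$.

We show that a non-public clause $A\leftarrow B$ entailed by $H_S$ exposes $S$. The target derives no $t$-atoms, so $A=Q(\pi)$ with $|\pi|\le|u|$.

In case (i), $A$ comes from an instance of the first clause with body in $B$. If all $c_{gj}$ were $000$, then $\pi=u$ and $B$ would be full. So some $c_{gj}$ differs from $000$, and then all $b$ images with this $g$ do. The claim shows that $S$ is exposed.

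In case (ii), $B$ is not full. So every instance of the first clause with body in $B$ has an index $g$ for which all $b$ images $c_{gj}$ differ from $000$. By the claim and $D(u)=\emptyset$, its head is not $Q(u)$. Since also $Q(u)\notin B$, the third clause never applies. Hence $A$ comes from the first clause, and the claim again shows that $S$ is exposed.

*The adversary.* An EntMQ is answered "yes" iff its clause is public. Consider an EntEQ for an HEFS $H$ with fewer than $2^b$ clauses. Call a clause *short* if all arguments of its head have length at most $|u|$. If $H$ has a short non-public clause, the adversary returns it. This clause is hereditary, so its size is polynomial in $b$.

Otherwise, consider the $2^b$ public clauses
$$E_v=Q(u)\leftarrow B_v,\qquad B_v=\{t(1^gv_g)\mid g\in[b]\},\qquad v\in\{0,00\}^b.$$
Suppose that $H\models E_v$. By locality, some $C\in H$ has an instance with body in $B_v$ and head in $At(Q(u))\setminus B_v$. Then $C$ is short and hence public. Its body contains neither its head nor $Q(u)$, so its body is full. The ground atoms that witness fullness lie in $B_v$ and determine $v$. Each clause of $H$ thus serves at most one $v$. So some $E_v$ is not entailed by $H$, and the adversary returns it.

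These answers are correct for every $S$ that is not exposed by a queried or returned clause. Count the learner's output as a last EntEQ. After fewer than $2^{b/2}$ queries, such an $S$ remains. So for some target the learner makes $2^{b/2}$ queries or writes down $2^b$ clauses, although the target and all counterexamples have size polynomial in $b$. □

### 4.2 Predicate membership queries

We use prediction with membership queries in the sense of [3]. The predictor receives random labeled examples, may ask queries, and must then label a fresh random example with error probability at most $\varepsilon$. Polynomial-time exact learning with polynomial-time evaluable hypotheses implies such predictability [1,3].

Theorem 50 of [16] proves hardness with PMQs when both $k$ and $t$ are unbounded. A small change in the encoding gives hardness for terminating systems with $k=1$. Here the signature is part of the input, which Theorem 11 also permits.

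**Theorem 17** If THEFS$(*,1,*,1)$ is polynomial-time predictable with PMQs, then DNF formulas are polynomial-time predictable with membership queries.

**PROOF.** Let $f$ be a DNF formula over $v_1,\dots,v_n$. For $a,c\in\{0,1\}$ and $1\le i\le n$, take the clauses
$$b_{1,c}(cx)\leftarrow,\qquad b_{i+1,c}(ax)\leftarrow b_{i,c}(x).$$
They entail $b_{i,c}(w)$ iff $|w|>i$ and the $i$-th letter of $w$ is $c$.

For each term of $f$, add a clause with head $q_0(x)$. Its body contains $b_{n+1,0}(x)$, the atom $b_{i,1}(x)$ for each literal $v_i$ of the term, and $b_{i,0}(x)$ for each literal $\neg v_i$. The resulting system lies in THEFS$(*,1,*,1)$ and has polynomial size.

It entails $q_0(w)$ iff $w=e0w'$ with $|e|=n$, $f(e)=1$ and $w'$ nonempty. Hence the map $e\mapsto e00$ preserves labels. Every PMQ can be answered in polynomial time with at most one membership query to $f$. A predictor for the system therefore gives a predictor for $f$. □

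## 5 Conclusion

We have shown that HEFS$(*,k,*,r)$ is polynomial-time learnable from entailment, with neither a termination assumption nor dependency queries. For non-overlapping systems, the bound on all variable occurrences in a head can be replaced by a bound for each variable. Dropping either that bound or the non-overlapping condition makes polynomial-time learning with HEFS hypotheses over the given signature impossible.

Two questions remain. The targets in Theorem 16(ii) are not terminating, so terminating read-$d$ systems with overlapping arguments may still be learnable without dependency queries. Also, Theorem 15 bounds only the total number of queries. We do not know how few equivalence queries suffice when polynomially many membership queries are allowed.
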